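\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\begin{document}
\title{Majority-Logic Decoding of Binary Locally Recoverable Codes:
A Short Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary linear locally recoverable code (LRC) with all-symbol locality $r$ and
availability $t$ provides $t$ disjoint parity votes for each of its $n$ symbols.
Ly, Soljanin, and Whiting proved that, for every constant $c\ge3$, majority-logic
decoding of such a code corrects all but a vanishing fraction of the error
patterns of weight $w\le\frac n2\bigl(1-(c\log_2 n/t)^{1/(2r)}\bigr)$ as
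$n\to\infty$. Their proof combines an optimized Chernoff bound with a
Stirling-type estimate. We prove the same theorem, with the same constant, from
two counts: $t$ votes have $2^t$ possible outcomes, and an error pattern has
$n+1$ possible weights. The proof uses no outside result. It bounds the
uncorrected fraction by $2n^{-0.16}$ at every weight in the stated range, and it
also yields the companion theorem for erasures. A separate argument relaxes
$c\ge3$ to $c>2\ln2$ when all recovery sets have size exactly $r$.
\end{abstract}

\section{Introduction}
In a locally recoverable code (LRC), a lost symbol can be rebuilt from a few
other symbols~\cite{Gopalan}. When each symbol has $t$ disjoint recovery sets,
the code also protects against bit flips: every set votes on the symbol, and the
majority wins. This procedure, \emph{majority-logic decoding} (MLD), goes back to
Reed~\cite{Reed} and Massey~\cite{Massey}. It always corrects
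$\lfloor(t-1)/2\rfloor$ errors, and it can correct many more when their positions
are random. For Reed--Muller codes of fixed order, Krichevskiy~\cite{Kri} showed
that majority decoding corrects almost all patterns of weight up to
$(1-o(1))n/2$; see also~\cite[Sec.~I]{Dumer}.

Ly, Soljanin, and Whiting~\cite{LSW} obtained a result of this kind for all
binary linear LRCs with locality $r$ and growing availability $t$. Their main
theorem~\cite[Thm.~3]{LSW} states that, for any constant $c\ge3$, MLD corrects
all but a vanishing fraction of the error patterns of weight
\begin{equation}\label{eq:range}
w\le\frac n2\left(1-\sqrt[2r]{\frac{c\log_2 n}{t}}\right).
\end{equation}
They bound the failure probability on a binary symmetric channel (BSC), take a
union bound over the symbols, and condition on the weight of the error. The first
step rests on optimizing a moment generating function. The last rests on a
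Stirling-type bound quoted from~\cite[Ch.~10, Lem.~7]{MS}. We know of no other
proof of the theorem.

We keep this outline and remove both analytic tools. Each is replaced by the fact
that a sum of $N$ terms is at most $N$ times its largest term. The two resulting
estimates are classical. One is the Bhattacharyya bound for two
codewords~\cite[Sec.~5.3]{Gallager}, and the other is the basic estimate of the
method of types~\cite[Lem.~2.3]{CK}. We prove both in full. Our observation is
that they already suffice for the entire range~\eqref{eq:range}, including $c=3$.

\subsection*{Contributions}
\begin{itemize}
\item \textbf{A short proof of the main theorem:}
For every binary linear LRC with all-symbol locality $r$ and availability $t$,
and for $c\ge3$, MLD fails on at most a fraction $2n^{-0.16}$ of the patterns of
each weight in~\eqref{eq:range} (Theorem~\ref{thm:main}). The recovery sets may
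have unequal sizes, and $r$ may depend on $n$. All integer weights are handled at
once, with no rounding and no asymptotic error terms. The same argument proves
the erasure theorem~\cite[Thm.~5]{LSW} (Theorem~\ref{thm:erasure}).

\item \textbf{A smaller constant for sets of equal size:}
If all recovery sets have size exactly $r$, the uncorrected fraction
in~\eqref{eq:range} vanishes for every constant $c>2\ln2\approx1.39$
(Proposition~\ref{prop:sharp}). This supplement plays no part in the short proof.
\end{itemize}

Section~\ref{sec:lrc} describes the codes and the decoder.
Section~\ref{sec:bsc} contains the whole proof of the main theorem.
Sections~\ref{sec:bec} and~\ref{sec:sharp} treat erasures and the smaller
constant, and Section~\ref{sec:conclusion} concludes.

As in~\cite{LSW}, $\log$ is taken to base $2$ and $\ln$ to base $\mathrm e$. We
write $[n]=\{1,\dots,n\}$ and $\operatorname{wt}$ for the Hamming weight.
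Throughout, $n\ge2$ and $r,t\ge1$.

\section{Locally Recoverable Codes with Availability}\label{sec:lrc}
\subsection{Locality and Availability}
\begin{definition}
A linear code $\mathscr C\subseteq\mathbb F_2^n$ is an \emph{$(r,t)_a$-LRC} if
every $i\in[n]$ has $t$ pairwise disjoint \emph{recovery sets}
$R^{1,i},\dots,R^{t,i}\subseteq[n]\setminus\{i\}$, each of size at most $r$, such
that $c_i=\sum_{h\in R^{j,i}}c_h$ for all $\mathbf c\in\mathscr C$ and $j\in[t]$.
\end{definition}
We fix one such family of recovery sets for each code.

\subsection{Majority-Logic Decoding}
On receiving $\mathbf u=\mathbf c+\mathbf e$, the decoder computes for each $i$
the $t$ \emph{votes} $\sum_{h\in R^{j,i}}u_h$ and outputs their majority. For
fixed $r$, this takes $O(nt)$ operations in total. The vote of a set $R$ is wrong
exactly when $\sum_{h\in R}e_h=1$, whatever codeword was sent.

\begin{definition}
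An error pattern $\mathbf e$ is \emph{bad for $i$} if at least $t/2$ of the votes
for symbol $i$ are wrong. It is \emph{bad} if it is bad for some $i$. We write
$F(w)$ for the fraction of the $\binom nw$ patterns of weight $w$ that are bad.
\end{definition}
MLD corrects every pattern that is not bad, under any rule for breaking ties. It
therefore suffices to bound $F(w)$.

\section{Analysis of the Decoding Capability}
\subsection{Binary Symmetric Channel (BSC)}\label{sec:bsc}
Let $\Pr_p$ denote the distribution under which the coordinates of $\mathbf e$
are independent and equal to $1$ with probability $p$. We begin by deriving the
bound of~\cite[Thm.~1]{LSW} by counting.

\begin{theorem}\label{thm:bsc}
For a binary linear $(r,t)_a$-LRC, any $0\le p\le1/2$, and any $i\in[n]$,
\[
\Pr\nolimits_p[\mathbf e\text{ is bad for }i]\le\bigl(1-(1-2p)^{2r}\bigr)^{t/2}.
\]
\end{theorem}

\begin{proof}
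Put $b=(1-2p)^r$ and $W=(1-b)/2\le1/2$. For a recovery set $R$, the sign
$\prod_{h\in R}(-1)^{e_h}$ has mean $(1-2p)^{|R|}\ge b$, so the vote of $R$ is
wrong with probability at most $W$. The $t$ votes are independent because the
sets are disjoint. Making a vote less reliable can only increase the chance that
at least half are wrong, so we may assume that each is wrong with probability
exactly $W$.

An outcome with $k\ge t/2$ wrong votes then has probability
$W^k(1-W)^{t-k}\le(W(1-W))^{t/2}$. There are at most $2^t$ such outcomes, so
their total probability is at most $(4W(1-W))^{t/2}=(1-b^2)^{t/2}$.
\end{proof}

\begin{theorem}[\textbf{Main theorem}]\label{thm:main}
For a binary linear $(r,t)_a$-LRC of length $n$ and any integer $0\le w\le n/2$,
\begin{equation}\label{eq:main}
F(w)\le n(n+1)\bigl(1-(1-2w/n)^{2r}\bigr)^{t/2}.
\end{equation}
In particular, if $c\ge3$ and $w$ satisfies~\eqref{eq:range}, then
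\[
F(w)\le2n^{2-c/(2\ln2)}\le2n^{-0.16}.
\]
Thus, as $n\to\infty$, MLD corrects all but a vanishing fraction of the error
patterns of every such weight.
\end{theorem}

\begin{proof}
Put $p=w/n$ and $x=(1-2p)^{2r}$. Under $\Pr_p$, all patterns of weight $w$ are
equally likely, and together they have probability at least $1/(n+1)$ by
Lemma~\ref{lem:mode} below. Summing Theorem~\ref{thm:bsc} over the $n$ symbols,
we get
\[
\frac{F(w)}{n+1}\le\Pr\nolimits_p[\mathbf e\text{ is bad}]\le n(1-x)^{t/2},
\]
which is~\eqref{eq:main}. Condition~\eqref{eq:range} gives $tx\ge c\log n$, and so
\begin{equation}\label{eq:exponent}
(1-x)^{t/2}\le\mathrm e^{-tx/2}\le n^{-c/(2\ln2)}.
\end{equation}
Finally, $n(n+1)\le2n^2$ and $3/(2\ln2)>2.16$.
\end{proof}

\begin{lemma}\label{lem:mode}
If $0\le w\le n$ is an integer and $p=w/n$, then
$\Pr_p[\operatorname{wt}(\mathbf e)=w]\ge1/(n+1)$.
\end{lemma}

\begin{proof}
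For $w\in\{0,n\}$ the probability is $1$. Otherwise, let
$P_k=\binom nkp^k(1-p)^{n-k}$. The ratio
\[
\frac{P_k}{P_{k-1}}=\frac{n-k+1}{n-w}\cdot\frac wk
\]
is greater than $1$ for $k\le w$ and less than $1$ for $k>w$. Hence $P_w$ is the
largest of $n+1$ numbers whose sum is $1$.
\end{proof}

The proof of the main theorem is now complete.

\begin{remark}
The fraction of bad patterns among all patterns with weight in the
range~\eqref{eq:range} is an average of the values $F(w)$, so it obeys the same
bound $2n^{-0.16}$. In the terminology of~\cite{LSW}, MLD therefore has threshold
$n/2$ and residual $(c\log n/t)^{1/(2r)}$. Summing Theorem~\ref{thm:bsc} over the
symbols also recovers~\cite[Thm.~2]{LSW}: for fixed $r$ and $p<1/2$, the block
failure probability on the BSC tends to zero whenever $t/\log n\to\infty$.
\end{remark}

\begin{remark}[Why counting is enough]
Lemma~\ref{lem:mode} is weaker than the Stirling-type bound of~\cite{MS} by a
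factor of order $\sqrt n$, and \eqref{eq:main} inherits this loss. The theorem
can afford it because the logarithm in~\eqref{eq:range} is binary. At $c=3$, the
right-hand side of~\eqref{eq:exponent} is below $n^{-2.16}$, which outweighs
$n(n+1)$.
\end{remark}

\begin{exmp}
The Simplex code of length $n=2^{16}-1$ has $r=2$ and $t=32767$, so the
worst-case guarantee is $16383$ errors. By~\eqref{eq:main}, MLD fails on less
than a fraction $10^{-12}$ of the patterns of weight $25000$.
\end{exmp}

\subsection{Binary Erasure Channel (BEC)}\label{sec:bec}
An erased symbol can be read from any recovery set that contains no erasure. Call
an erasure pattern \emph{bad} if it meets all $t$ recovery sets of some symbol,
and let $G(w)$ be the fraction of erasure patterns of weight $w$ that are bad.

\begin{theorem}\label{thm:erasure}
For a binary linear $(r,t)_a$-LRC of length $n$, any $c\ge3/2$, and any integer
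$w$ with $0\le w\le n\bigl(1-\sqrt[r]{c\log n/t}\,\bigr)$,
\[
G(w)\le2n^{2-c/\ln2}\le2n^{-0.16}.
\]
\end{theorem}

\begin{proof}
Erase each position independently with probability $p=w/n$, and put $x=(1-p)^r$,
so that $tx\ge c\log n$. The recovery sets of a symbol are intact independently,
each with probability at least $x$. Lemma~\ref{lem:mode} and a sum over the
symbols give
\[
\frac{G(w)}{n+1}\le n(1-x)^t\le n^{1-c/\ln2}.\qedhere
\]
\end{proof}

\subsection{A Smaller Constant for Recovery Sets of Equal Size}\label{sec:sharp}
This subsection is not needed for the results above. It replaces the factor $n+1$
in~\eqref{eq:main} by $4$ when the recovery sets have equal size, which is the
standing assumption of~\cite{LSW}. The argument is a form of the classical
reflection principle. Averages over Hamming spheres are also compared with
continuous-time noise, for a different purpose, in~\cite{HKS}. We use one
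published fact~\cite{JS,KB}: if a binomial random variable $X$ has an integer
mean $w$, then $\Pr[X\ge w]\ge1/2$.

\begin{proposition}\label{prop:sharp}
Suppose that all recovery sets of a binary linear $(r,t)_a$-LRC have size exactly
$r$. Then, for every integer $0\le w<n/2$,
\[
F(w)\le4n\bigl(1-(1-2w/n)^{2r}\bigr)^{t/2}.
\]
In particular, for any constant $c>2\ln2$, the weights in~\eqref{eq:range}
satisfy $F(w)\le4n^{1-c/(2\ln2)}\to0$.
\end{proposition}

\begin{proof}
Start from $\mathbf e(0)=\mathbf 0$, and flip the coordinates at the times of
independent Poisson processes of rate $1$. Choose $T\ge0$ with
$(1-\mathrm e^{-2T})/2=p=w/n$, so that $\mathbf e(T)$ has distribution $\Pr_p$.
Let $\tau$ be the first time at which the weight equals $w$. The weight moves in
unit steps, so
\[
\Pr[\tau\le T]\ge\Pr[\operatorname{wt}(\mathbf e(T))\ge w]\ge1/2.
\]
The process and $\tau$ are symmetric in the coordinates. Hence, given
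$\tau\le T$, the pattern $\mathbf e(\tau)$ is uniform among those of weight $w$.

Fix $i$, and condition on a history up to a time $\tau\le T$ in which
$\mathbf e(\tau)$ is bad for $i$. By the strong Markov property, the $t$ votes
for $i$ are reversed between times $\tau$ and $T$ independently, with the common
probability $(1-\mathrm e^{-2r(T-\tau)})/2\le1/2$. Score a correct vote $+1$ and
a wrong vote $-1$. Pair each vote that is correct at time $\tau$ with a distinct
vote that is wrong at time $\tau$. At time $T$, the score of each pair is
symmetric about $0$, and each unpaired vote scores $+1$ with probability at most
$1/2$. The total score is therefore stochastically dominated by a symmetric
random variable. So it is at most $0$, meaning that $\mathbf e(T)$ is bad for
$i$, with conditional probability at least $1/2$.

Writing $F_i(w)$ for the fraction of weight-$w$ patterns that are bad for $i$, we
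have shown that
\[
\Pr\nolimits_p[\mathbf e\text{ is bad for }i]\ge\tfrac12\cdot F_i(w)\cdot\tfrac12.
\]
Apply Theorem~\ref{thm:bsc} and sum over $i$. The last claim follows
from~\eqref{eq:exponent}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The fixed-weight decoding theorem of~\cite{LSW} for binary linear LRCs follows,
with its original constant $c\ge3$, from counting the outcomes of a vote and the
weights of an error pattern. For recovery sets of size exactly $r$, a reflection
argument extends it to every $c>2\ln2$. We have not determined whether this
smaller constant is optimal, or whether it remains valid for sets of unequal
sizes.

\end{document}
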